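# Evolution Strategies with Additive Noise: Sharp Lower Bounds for Every Step-size Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Astete-Morales, Cauwet and Teytaud showed that, under additive noise, the Simple Regret of an Evolution Strategy cannot decrease as $n^{-\alpha}$ with $\alpha>1/2$, where $n$ is the number of evaluations. They assume that the step-size is dominated by the distance to the optimum. We remove this assumption for strategies that move by selecting and recombining Gaussian mutations, with arbitrary step-size and resampling rules. For isotropic mutations in dimension $d\ge3$, the supremum of the attainable exponents is $\max(1/2,2/d)$, and the barrier $1/2$ holds exactly when $d\ge4$. For $d\ge7$ the regret is at least of order $d^{3/2}/\sqrt n$ at every large $n$, on every smooth strongly convex function, and this order is attained. We also strengthen the original theorem within its own class of algorithms, to almost every optimum and to almost sure convergence.

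## 1 Introduction

Evolution Strategies (ESs) are often applied to noisy problems, and many rules have been designed for adapting their step-size and their number of resamplings. We ask how fast an ES can be when these rules are unrestricted.

**Black-box noisy optimization.** An algorithm queries an unknown function at search points of its choice and maintains a recommendation. Its Simple Regret is the expected gap between the value of this recommendation and the optimal value.

**Noise model.** We consider additive noise with a fixed law. In particular, the noise does not vanish at the optimum.

### 1.1 Evolution Strategies

An ES creates offspring by adding Gaussian mutations to a parent. It evaluates them, possibly many times, and moves the parent to a selected point or to a weighted mean of selected points. We use one feature of this scheme: within a generation, selection sees the noisy values of the offspring but not their positions.

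### 1.2 Typical convergence behaviour

**ESs without noise.** Convergence is typically linear. Jägersküpper [11] proved lower bounds for isotropic sampling that hold for any step-size adaptation.

**ESs with additive noise.** Progress-rate approximations predict that an ES with fixed resampling stalls at a positive distance from the optimum [5, 6]. Increasing the resampling restores convergence at a polynomial rate [3], and log-log slopes close to $-1/2$ can be reached with races [7].

The closest earlier work is [1]. It derives from Shamir's bound on cumulative regret [16] that no slope below $-1/2$ is possible on a family of sphere functions; see also [2]. That result concerns the worst function of the family, in expectation, and it assumes that the step-size is dominated by the distance to the optimum. As noted in [1], for practical ESs this assumption is supported by experiments but not proved. The further work proposed there includes weakening it, treating almost sure convergence, and treating strongly convex functions.

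**Algorithms that sample far from the optimum.** Gradient estimation reaches slope $-1$ on quadratics [16] and approaches it on very smooth functions [8]. Among ESs, rescaled mutations [4] were designed to exploit distant samples, and slope $-1$ has been reported with growing recombining populations [10].

### 1.3 Outline of this paper

Section 2 fixes the notation. Section 3.1 defines *Selective* ESs by conditions that can be read from the pseudo-code. Section 3.2 proves the main lower bound, which makes no assumption on step-sizes. Section 3.3 strengthens the theorem of [1] for its original class, and applies the result to covariance matrix adaptation. Section 4 proves matching upper bounds.

For isotropic Selective ESs with bounded recombination index, on the sphere with Gaussian noise, we obtain the following suprema of the exponents $\alpha$ for which the Simple Regret can be $O(n^{-\alpha})$.

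| | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| for all $n$ | $2/3$ | $1/2$ | $1/2$ | $1/2$ |
| along a subsequence | $2$ | $1$ | $2/3$ | $1/2$ |

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|C\|$ for the operator norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Positive and negative parts are denoted $Y^+$ and $Y^-$. The letter $c$ denotes positive constants that may change from line to line.

The objective $f:\mathbb R^d\to\mathbb R$ is $C^1$, with minimum at $x^*$. For some $\ell,L>0$ and all $x$,
$$|\nabla f(x)|\le L|x-x^*|,\qquad f(x)-f(x^*)\ge\tfrac\ell2|x-x^*|^2. \tag{1}$$
Every strongly convex function with Lipschitz gradient satisfies (1), but convexity is not required.

An evaluation at $x$ returns $f(x)$ plus an independent noise with density $g$. We assume that, for some $J<\infty$ and all $h\in\mathbb R$,
$$1-\int\sqrt{g(y)g(y-h)}\,dy\le Jh^2/8. \tag{2}$$
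This holds when $g$ has Fisher information at most $J$, so it covers Gaussian, Laplace and Student noise. For standard Gaussian noise, $J=1$.

The $n$th search point is $x_n$, and $\tilde x_n$ is the recommendation after $n$ evaluations. Put
$$R_n=|\tilde x_n-x^*|,\qquad r_n=f(\tilde x_n)-f(x^*),\qquad SR_n=\mathbb E r_n.$$
The slope $-\alpha$ is *verified* on $f$ if $\sup_{n\ge0}(n+1)^\alpha SR_n<\infty$.

We use the Maurey–Pisier inequality [15, Theorem 2.2]. If $Y\sim\mathcal N(m,C)$, $p\ge1$, and $F$ is locally Lipschitz with polynomially bounded gradient, then
$$\|F(Y)-\mathbb EF(Y)\|_p\le c_p\,\|C\|^{1/2}\,\|\nabla F(Y)\|_p, \tag{3}$$
where $c_p$ depends only on $p$.

## 3 Theoretical analysis

### 3.1 Formalization of algorithms

#### General framework and Simple Evolution Strategies

An algorithm is *black-box* if $x_{n+1}$ and $\tilde x_n$ are measurable functions of a random seed and of the first $n$ observed values.

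**Definition 1 (Simple ES [1]).** *A Simple ES is a black-box algorithm with $x_{n+1}=\tilde x_n+\sigma_n\Psi_n$, where $\Psi_n$ is centered and independent of the past, $\mathbb E|\Psi_n|^2=d$, and, for some $D$ and all $n$,*
$$\mathbb E\sigma_n^2\le D\,\mathbb ER_n^2. \tag{4}$$

Condition (4) is Eq. 10 of [1].

#### Selective Evolution Strategies

**Definition 2 (Selective ES).** *A Selective ES starts from a fixed parent $m_0$. Generation $t$ has four steps.*

1. **Control.** *Choose $\lambda\ge1$, covariance matrices $C_1,\dots,C_\lambda$, a finite set $W\subset\mathbb R^\lambda$ of weight vectors, and a selection procedure. These choices may be random, and may depend on the whole past and on $f$ itself.*
2. **Mutation.** *Draw independent $\xi_i\sim\mathcal N(0,C_i)$. The offspring are the points $m_t+\xi_i$.*
3. **Selection.** *The procedure evaluates every offspring once. It may then adaptively request more evaluations of the parent or of offspring, designated by their indices. Finally it returns some $w\in W$. Its only inputs are the noisy values that it receives.*
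4. **Update.** *Set $m_{t+1}=m_t+\sum_iw_i\xi_i$.*

*The recommendation $\tilde x_n$ is the parent after the last generation completed within $n$ evaluations. The strategy has* effective dimension $\delta$ *and* recombination index $\Gamma$ *if, in every generation and for every $i$,*
$$\operatorname{tr}C_i\ge\delta\|C_i\|,\qquad \sum_{w\in W:\,w_i\ne0}s(w)\max(1,w_i^{-4})\le\Gamma, \tag{5}$$
*where $s(w)$ is the number of nonzero coordinates of $w$.*

#### Perimeter covered by the definition

Isotropic mutations, $C_i=\sigma_i^2I$, have $\delta=d$ whatever the step-sizes. This includes the one-fifth rule, cumulative step-size adaptation, self-adaptation, and the scale-invariant rule, which uses the true distance to the optimum. Gaussian scale mixtures, such as isotropic Cauchy mutations, are included by drawing $\sigma_i$ in the control step.

The $(1,\lambda)$- and $(1+\lambda)$-ES have $\Gamma=1$, even when $\lambda$ is unbounded. In particular, Algorithms 4 and 5 of [1] are covered. Every $(\mu/\mu_w,\lambda)$-ES with fixed weights and population size has finite $\Gamma$. Resampling may follow a schedule, be adaptive, or be decided sequentially by a race.

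The definition does not cover updates that use the positions of the current offspring other than through step 4, dependent mutations, or recommendations other than the parent. Recombination of unboundedly many points, and rescaling factors that tend to zero, make $\Gamma$ infinite.

Neither of Definitions 1 and 2 contains the other. We treat them in Sections 3.3 and 3.2 respectively.

### 3.2 Lower bound for Selective Evolution Strategies

**Theorem 1.** *Assume (1) and (2). Consider a Selective ES with effective dimension $\delta>2$, recombination index $\Gamma<\infty$, and $m_0\ne x^*$.*

**(a)** *If $\alpha>\max(1/2,2/\delta)$, then $\limsup n^\alpha SR_n=\infty$, and $\limsup n^\alpha r_n=\infty$ almost surely. If $\delta>4$, then also $\limsup\sqrt n\,SR_n>0$, and $\limsup\sqrt n\,r_n>0$ almost surely.*

**(b)** *If $\alpha>\max(1/2,2/(\delta-2))$, then $n^\alpha\min_{j\le n}r_j\to\infty$ almost surely, and $n^\alpha SR_n\to\infty$.*

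**(c)** *There is an absolute constant $c$ such that, if $\delta\ge7$, then for all $n\ge0$ and $\varepsilon>0$,*
$$SR_n\ge\rho_n:=\frac\ell2\left(R_0^{-4}+\frac{c\,\Gamma JL^2\,n}{\delta^3}\right)^{-1/2},\qquad \mathbb P\Big(\min_{j\le n}r_j\le\varepsilon\rho_n\Big)\le\varepsilon^2.$$

**Remark 1 (Tightness).** For $\delta=d\ge3$, Section 4 shows that the exponents in (a) and (b) cannot be lowered. The order $d^{3/2}/\sqrt n$ in (c) is also attained.

**Remark 2 (Scope).** The bounds hold for each function and each position of the optimum, even if the step-size rule knows $x^*$. The order in (c) is larger by a factor $\sqrt d$ than the worst-case lower bound $d/\sqrt n$ of [16] for general algorithms on smooth strongly convex functions.

The proof uses the potential $|m-x^*|^{-k}$. An unselected mutation decreases it on average when $k<\delta-2$. Negative powers are used in this way, under a trace condition, to prove transience of controlled random walks [14]. Selection can reverse this drift, and we show that the resulting gain is at most proportional to the number of evaluations spent. In this subsection we take $x^*=0$.

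The first lemma is a form of the known subadditivity of the Hellinger distance [12, 9]. We include a proof.

**Lemma 1.** *Consider a randomized procedure that makes $T\le n$ adaptive observations, with noise satisfying (2). Given the seed and the past, the $j$th observation is the noise shifted by $\mu_j$ under $\mathbb P$, and by $\mu'_j$ under $\mathbb P'$. For every event $E$ determined at time $T$,*
$$\Big(\sqrt{\mathbb P(E)}-\sqrt{\mathbb P'(E)}\Big)^2\le3J\,\mathbb E\sum_{j\le T}(\mu_j-\mu'_j)^2,$$
*where the expectation is under $\mathbb P$.*

**Proof.** Let $\Lambda_j=\prod_{i\le j\wedge T}\sqrt{g(y_i-\mu_i')/g(y_i-\mu_i)}$. Then $\Lambda_j^2$ is a supermartingale. By (2), $\mathbb E[\Lambda_j\mid\text{past}]=\Lambda_{j-1}(1-h_j)$, where $0\le h_j\le J(\mu_j-\mu_j')^2\mathbf 1_{j\le T}/8$. Put $\eta=\mathbb E\sum_jh_j$.

Let $\nu$ be the first $j$ with $\Lambda_j\ge2$, or $n$ if there is none. Then
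$$1-\mathbb E\Lambda_\nu=\mathbb E\sum_{j\le\nu}\Lambda_{j-1}h_j\le2\eta,\qquad \mathbb E(\Lambda_\nu-1)^2\le2-2\mathbb E\Lambda_\nu\le4\eta.$$
Moreover $\Lambda_n\ge\Lambda_\nu\mathbf 1_{\Lambda_\nu<2}\ge\Lambda_\nu-2(\Lambda_\nu-1)^2$. Hence $1-\mathbb E\Lambda_n\le10\eta$.

By Cauchy–Schwarz, $\mathbb E\Lambda_n\le\sqrt{\mathbb P(E)\mathbb P'(E)}+\sqrt{\mathbb P(E^c)\mathbb P'(E^c)}$. So the left side of the claim is at most $2(1-\mathbb E\Lambda_n)\le20\eta$. □

In the next two lemmas, $X\sim\mathcal N(e,C)$ with $|e|=1$, $\tau=\operatorname{tr}C>0$ and $\|C\|\le\tau/\delta$.

**Lemma 2.** *We have*
$$\mathbb E|X|^{-q}\le\Big(1+\frac{\delta-q-2}{\delta}\,\tau\Big)^{-q/2}\quad\text{if }0<q\le\delta-2, \tag{6}$$
$$\mathbb E|X|^{-q}\le c(q,\delta)\,(1+\tau)^{-q/2}\quad\text{if }0<q<\delta. \tag{7}$$

**Proof.** Let $\epsilon=2\tau/\delta$, so that the eigenvalues of $2C$ lie in $[0,\epsilon]$. For $s>0$, concavity of the logarithm gives $\det(I+2sC)\ge(1+\epsilon s)^\delta$. Therefore
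$$\mathbb E\exp(-s|X|^2)=\frac{\exp(-s\,e^\top(I+2sC)^{-1}e)}{\det(I+2sC)^{1/2}}\le(1+\epsilon s)^{-\delta/2}\exp\Big(-\frac s{1+\epsilon s}\Big).$$
Write $|x|^{-q}=z_q^{-1}\int_0^\infty s^{q/2-1}\exp(-s|x|^2)\,ds$, where $z_q=\int_0^\infty t^{q/2-1}\exp(-t)\,dt$. The substitution $t=s/(1+\epsilon s)$ gives
$$\mathbb E|X|^{-q}\le z_q^{-1}\int_0^{1/\epsilon}t^{q/2-1}(1-\epsilon t)^{(\delta-q-2)/2}\exp(-t)\,dt.$$
Now (6) follows from $1-\epsilon t\le\exp(-\epsilon t)$.

For (7), dropping $\exp(-t)$ leaves a convergent Beta integral, equal to $c\epsilon^{-q/2}$. Alternatively, splitting at $t=1/(2\epsilon)$ bounds the right side by $2+c\epsilon^{-q/2}\exp(-1/(2\epsilon))\le c$. These two bounds give (7). □

**Lemma 3.** *Let $0<k<\delta-2$, and let $p>1$ satisfy $p(k+2)<\delta$. Put*
$$G=|X|^{-k}-1,\qquad b=-\mathbb EG,\qquad Q=\frac{\tau(1+\tau)}{\delta\,b}\,\|G^+\|_p\|G^-\|_p.$$
*Then $b>0$. For $k\le q\le k+2$, with $c=c(k,q,p,\delta)$,*
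$$\mathbb EG^+\le c(1+\tau)^{-q/2},\qquad Q\le c(1+\tau)^{2-q/2}. \tag{8}$$
*If $k=4$, $p=2$ and $\delta\ge84$, then $Q\le c/\delta^3$ with $c$ absolute.*

**Proof.** By (6), $b\ge c\tau/(1+\tau)$. Since $G^+\le|X|^{-q}$ and $pq<\delta$, (7) gives $\|G^+\|_p\le c(1+\tau)^{-q/2}$. This proves the first bound in (8). As $G^-\le1$, it also proves the second one when $\tau\ge1$.

Put $M_j=\|G-\mathbb EG\|_j$. Applying (3) to $\max(|x|,\eta)^{-k}$ and letting $\eta\to0$ gives
$$M_j\le c_j\,k\sqrt{\tau/\delta}\;\big\||X|^{-k-1}\big\|_j. \tag{9}$$
We also have $G^+\le|G-\mathbb EG|$ and $G^-\le b+|G-\mathbb EG|$. For $\tau\le1$, (7) and (9) give $M_p\le c\sqrt\tau$, so $Q\le c\tau M_p(1+M_p/b)\le c$. This completes (8).

Now let $k=4$, $p=2$ and $\delta\ge84$. By (6) with $q=4$ and $q=40$, and by (9),
$$b\ge\frac{\tau}{2(1+\tau)},\qquad M_8\le c\sqrt{\tau/\delta}\,(1+\tau)^{-5/2},$$
with $c$ absolute. Where $G>0$ we have $|G-\mathbb EG|\ge b$. Thus $G^+\le|G-\mathbb EG|^j/b^{j-1}$, and $\|G^+\|_2\le M_8^j/b^{j-1}$, for $j=3,4$. It follows that
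$$Q\le\frac{\tau(1+\tau)}\delta\,\|G^+\|_2\Big(1+\frac{M_8}b\Big)\le\frac{\tau(1+\tau)}\delta\cdot\frac{2M_8^4}{b^3}\le\frac c{\delta^3}.\qquad\square$$

The next lemma is the main step.

**Lemma 4 (One generation).** *Let $0<k\le4$ and $k<\delta-2$. Put $\psi(R)=\min(1,R^2)$ if $k\le2$, and $\psi(R)=1$ otherwise. Condition on the history up to and including the control step of a generation with parent $m$, and let $R=|m|>0$. Suppose that the number $N$ of evaluations in this generation is bounded. Then the next parent $m'$ satisfies*
$$\mathbb E|m'|^{-k}\le R^{-k}+K\psi(R)\,\mathbb EN,$$
*where $K$ depends only on $k,\delta,\Gamma$ and $JL^2$. If $k=4$ and $\delta\ge7$, one can take $K=c\Gamma JL^2/\delta^3$ with $c$ absolute.*

**Proof.** Fix $p$ as in Lemma 3, with conjugate exponent $p'$. We bound the contribution of each $w\in W$ to $\mathbb E|m'|^{-k}-R^{-k}$. If $\sum_iw_i^2C_i=0$, this contribution is zero.

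Otherwise, let $S$ be the support of $w$, let $s=s(w)$, and write $\xi=(\xi_i)_{i\in S}$. The vector $X=(m+\sum_iw_i\xi_i)/R$ has covariance $C=\sum_iw_i^2C_i/R^2$. By (5), $\operatorname{tr}C\ge\delta\|C\|$, so Lemma 3 applies, and we use its notation $\tau,G,b,Q$. Define
$$\varphi(\xi)=\mathbb P(w\text{ is returned}\mid\xi)^{1/2},\qquad N_i(\xi)=\mathbb E[\text{number of evaluations of offspring }i\mid\xi].$$
The contribution of $w$ is $R^{-k}\,\mathbb E[G\varphi^2]$.

*Step 1: selection is a regular function of the mutations.* For $i\in S$, put
$$a_i(\xi)=f(m+\xi_i)-\mathbb Ef(m+\xi_i),\qquad v_i=\|a_i\|_{2p'},\qquad\gamma_i=\max(1,w_i^{-4}).$$
By (1), (3), (5) and $\operatorname{tr}C_i\le\tau R^2/w_i^2$,
$$v_i^2\le cL^2\|C_i\|(R^2+\operatorname{tr}C_i)\le cL^2R^4\gamma_i\,\tau(1+\tau)/\delta. \tag{10}$$
By Chebyshev's inequality, with probability at least $1/2$ we have $a_i^2\le2sv_i^2$ for all $i\in S$. Hence there is a point $\zeta$ such that
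$$a_i(\zeta)^2\le2sv_i^2\ \ (i\in S),\qquad\sum_{i\in S}v_i^2N_i(\zeta)\le2\sum_{i\in S}v_i^2\,\mathbb EN_i.$$
Apply Lemma 1 to the selection procedure, with mutations $\zeta$ under $\mathbb P$ and $\xi$ under $\mathbb P'$. The mutations outside $S$ are treated as part of the seed. This gives
$$\Delta(\xi):=(\varphi(\xi)-\varphi(\zeta))^2\le3J\sum_{i\in S}N_i(\zeta)\,(a_i(\xi)-a_i(\zeta))^2.$$
By the choice of $\zeta$,
$$\|\Delta\|_{p'}\le36Js\sum_{i\in S}v_i^2\,\mathbb EN_i. \tag{11}$$

*Step 2: the gain is quadratic in the variation of $\varphi$.* Let $A=\mathbb EG^+$ and $B=\mathbb EG^-=A+b$. We may assume $A>0$, since otherwise the contribution is nonpositive. Let $\xi'$ be an independent copy of $\xi$. As $A/B+b/B=1$,
$$\varphi(\xi)^2\le\frac BA\,\varphi(\xi')^2+\frac Bb\,(\varphi(\xi)-\varphi(\xi'))^2.$$
Multiply by $G^+(\xi)G^-(\xi')/B$ and take expectations. The left side becomes $\mathbb E[G^+\varphi^2]$ and the first term on the right becomes $\mathbb E[G^-\varphi^2]$. Using Hölder's inequality, we obtain
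$$\mathbb E[G\varphi^2]\le\frac2b\,\mathbb E\big[G^+(\xi)G^-(\xi')(\Delta(\xi)+\Delta(\xi'))\big]\le\frac4b\,\|G^+\|_p\|G^-\|_p\|\Delta\|_{p'}.$$
With (10) and (11), this yields
$$\mathbb E[G\varphi^2]\le c\,QJL^2R^4\,n_w,\qquad n_w:=s\sum_{i\in S}\gamma_i\,\mathbb EN_i, \tag{12}$$
where $c$ depends only on $p$.

*Step 3: summation over $w$.* Every offspring is evaluated, so $n_w\ge1$. By (5), $\sum_wn_w\le\Gamma\,\mathbb EN$.

Let $k\le q\le\min(4,k+2)$. Combine (12) with the trivial bound $\mathbb E[G\varphi^2]\le\mathbb EG^+$, with (8), and with $\min(1,y)\le y^{q/4}$:
$$\mathbb E[G\varphi^2]\le c(1+\tau)^{-q/2}\min\big(1,\;JL^2R^4(1+\tau)^2n_w\big)\le c\,(JL^2)^{q/4}R^q\,n_w.$$
The right side no longer depends on the step-sizes. Summing over $w$,
$$\mathbb E|m'|^{-k}-R^{-k}\le c\,\Gamma(JL^2)^{q/4}R^{q-k}\,\mathbb EN.$$
Taking $q=k$, and also $q=k+2$ when $k\le2$, proves the first claim.

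Let $k=4$. For $\delta\ge84$, the last claim follows from (12) with $p=2$ and $Q\le c/\delta^3$. For $7\le\delta<84$, apply the last display with $q=4$ and effective dimension $7$, and enlarge the absolute constant. □

**Proof of Theorem 1.** Take $k$ as in Lemma 4. Fix $n$ and Borel sets $B_j\subset\mathbb R^d$, and let $\nu$ be the first $j$ such that $j=n$ or $\tilde x_j\in B_j$. We claim that
$$\mathbb ER_\nu^{-k}\le R_0^{-k}+K\,\mathbb E\sum_{j<\nu}\psi(R_j). \tag{13}$$

Suppose a generation starts with parent $m$ after $T<\nu$ evaluations. Let $\nu'$ be the first $j>T$ such that $j=n$ or $m\in B_j$. This time is known at the control step. Modify the selection procedure so that it returns $w=0$ if it has not finished after evaluation $\nu'$. Adding $0$ to $W$ does not change $\Gamma$.

If $\nu'-T\ge\lambda$, Lemma 4 applies to the modified generation. If not, the parent does not move and the conclusion of Lemma 4 is trivial. The modified run reaches the parent $\tilde x_\nu$ at time $\nu$, after at most $n$ generations. Summing over these generations proves (13).

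**(a)** We may assume $\alpha<1$. Choose $0<k\le2$ with $k<\delta-2$ and $\alpha>2/(k+2)$, that is, $\alpha k/2>1-\alpha$. For $A>0$ and $j_0\ge1$, let $E$ be the event that $R_j^2\le Aj^{-\alpha}$ for all $j\ge j_0$. Apply (13), stopping at the first violation of this bound. For $n\ge j_0$,
$$\mathbb P(E)\,A^{-k/2}n^{\alpha k/2}\le R_0^{-k}+K\Big(j_0+\frac{An^{1-\alpha}}{1-\alpha}\Big). \tag{14}$$
Letting $n\to\infty$ gives $\mathbb P(E)=0$. Since $r_n\ge\ell R_n^2/2$, the almost sure claim follows.

Suppose next that $\mathbb ER_j^2\le Aj^{-\alpha}$ for all $j\ge j_0$. Then (13) with $\nu=n$, together with Jensen's inequality, gives (14) with $1$ in place of $\mathbb P(E)$. This is false for large $n$.

If $\delta>4$, use (14) with $k=2$ and $\alpha=1/2$. It gives $\mathbb P(E)\le2KA^2$ for every $j_0$, and $1\le2KA^2$ in the version with expectations. Letting $j_0\to\infty$ and then $A\to0$ proves the remaining claims.

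**(b)** Stopping when $R_j\le\eta$ in (13) gives
$$\mathbb P\Big(\min_{j\le n}R_j\le\eta\Big)\le\eta^k(R_0^{-k}+Kn). \tag{15}$$
Choose $k\le4$ with $k<\delta-2$, and $\alpha'$, such that $2/k<\alpha'<\alpha$. For $n=2^i$ and $\eta=n^{-\alpha'/2}$, the right side of (15) is summable in $i$. The almost sure claim follows from the Borel–Cantelli lemma and the monotonicity of the minimum. Fatou's lemma gives the claim on $SR_n$.

**(c)** Take $k=4$ and $K=c\Gamma JL^2/\delta^3$. By Jensen's inequality and (13), $\mathbb ER_n^2\ge(R_0^{-4}+Kn)^{-1/2}$. The probability bound is (15) with $\eta^2=2\varepsilon\rho_n/\ell$. □

### 3.3 Lower bound for Simple Evolution Strategies

Let $d\ge2$, let $f$ satisfy (1) with minimum at $0$, and put
$$f_\theta(x)=f(x-\theta)+\beta(|\theta|),\qquad H_n(\theta)=\sum_{j\le n}|x_j-\theta|^2,$$
where $\beta$ is any measurable function. The family of [1] is given by $f(x)=|x|^2/2$, $\beta(t)=-t^2/2$ and $|\theta|\le1/2$. We write $\mathbb P_\theta$ for the law of a run on $f_\theta$.

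**Theorem 2.** *Assume (2). For every black-box algorithm and Lebesgue-almost every $\theta$, we have $\limsup H_n(\theta)/\sqrt n>0$, $\mathbb P_\theta$-almost surely.*

**Corollary 1.** *Fix a black-box algorithm. For almost every $\theta$ and every $\alpha>1/2$, the following hold on $f_\theta$.*

**(a)** *If the algorithm is a Simple ES, with $D$ possibly depending on $\theta$, the slope $-\alpha$ is not verified.*

**(b)** *Almost surely on the event that $H_n(\theta)\le n^{o(1)}(1+\sum_{j\le n}R_j^2)$, we have $\limsup n^\alpha r_n=\infty$.*

**(c)** *Suppose that the algorithm is a Selective ES with fixed $\lambda$ and fixed $W\not\ni0$. Suppose that generation $t$ uses one arbitrary covariance matrix, and consists of $u_t$ evaluations of each offspring. Here $u_t$ is chosen at the control step, $u_0$ is fixed, and $1/B\le u_{t+1}/u_t\le B$ for a constant $B$. Then the slope $-\alpha$ is not verified.*

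**Remark 3 (Comparison with [1]).** For $d\ge2$ and noise satisfying (2), part (a) contains the theorem of [1], whose proof rests on a bound for Gaussian noise. It replaces one hard sphere function by almost every translate of any function satisfying (1). The hard function in [16] depends on $n$, so the argument of [1] needs constants that are uniform over the family. No uniformity is needed here.

**Remark 4 (Scope).** Part (c) covers CMA-ES with a fixed population and with polynomial or exponential resampling. It assumes nothing about step-sizes or conditioning. The proof of Theorem 2 is in the spirit of Le Cam's theorem that superefficiency occurs only on null sets [13].

**Proof of Theorem 2.** Suppose the claim fails. Then there are an integer $M$, a number $\varrho>0$, and a bounded set of positive measure on which
$$\varrho\le(\theta_1^2+\theta_2^2)^{1/2}\le2\varrho,\qquad\mathbb P_\theta\big(H_n(\theta)=o(\sqrt n)\big)>3/M.$$
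Fix $\varepsilon>0$ and put $A_n(\theta)=\{H_n(\theta)\le\varepsilon\sqrt n\}$. By Fatou's lemma, there are $n_0$ and a subset $\Theta$ of positive measure such that $\mathbb P_\theta(A_n(\theta))\ge2/M$ for all $\theta\in\Theta$ and $n\ge n_0$.

Let $h=\sqrt\varepsilon\,n^{-1/4}$, and let $O$ be the rotation by the angle $3h/\varrho$ in the first two coordinates. Rotations act continuously on $L^1$. So for large $n$ there is $\theta$ such that $\theta^i=O^i\theta\in\Theta$ for all $0\le i<M$. For large $n$ we also have $2h<|\theta^i-\theta^j|\le6Mh$ when $i\ne j$. The events $A_n(\theta^i)$ are then disjoint, because
$$H_n(\theta^i)+H_n(\theta^j)\ge n|\theta^i-\theta^j|^2/2>2\varepsilon\sqrt n.$$

Fix $i$. Stop the algorithm after $n$ queries, or just before a query that would make $H_j(\theta^i)$ exceed $\varepsilon\sqrt n$. Since $|\theta^i|=|\theta^0|$, (1) gives
$$|f_{\theta^i}(x)-f_{\theta^0}(x)|\le6MhL\,(|x-\theta^i|+6Mh).$$
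Over the queries made, the squares of these differences sum to at most $72M^2L^2(1+36M^2)\varepsilon^2$. By Lemma 1,
$$\mathbb P_{\theta^0}(A_n(\theta^i))^{1/2}\ge\sqrt{2/M}-cM^2L\sqrt J\,\varepsilon,$$
with $c$ absolute. For small $\varepsilon$, each of the $M$ disjoint events has $\mathbb P_{\theta^0}$-probability greater than $1/M$, a contradiction. □

**Proof of Corollary 1.** We may assume $\alpha<1$. On the event in (b), $r_n=O(n^{-\alpha})$ implies $H_n=o(\sqrt n)$, so (b) follows from Theorem 2.

For (a) and (c) we show that, for some $c$ independent of $n$,
$$\mathbb EH_n\le c\sum_{j\le cn}\mathbb ER_j^2. \tag{16}$$
If the slope $-\alpha$ were verified, (16) would give $\mathbb EH_n=O(n^{1-\alpha})$. Markov's inequality and the Borel–Cantelli lemma along powers of two would then give $H_n=o(\sqrt n)$ almost surely, contrary to Theorem 2.

In case (a), (16) follows from $\mathbb E|x_{j+1}-\theta|^2\le(1+dD)\,\mathbb ER_j^2$, as in [1].

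In case (c), let $\Sigma_t$ be the covariance matrix of generation $t$. For $Y\sim\mathcal N(0,C)$ with $C\ne0$, the exponential Markov inequality and $\det(I+2sC)\ge1+2s\operatorname{tr}C$ give
$$\mathbb P(|Y|^2\le\eta\operatorname{tr}C)\le\exp(1)\,(1+2/\eta)^{-1/2}.$$
Apply this to $\sum_iw_i\xi_i$ for each $w\in W$, with $\eta$ small, and take a union bound. Given the control step, we get $\mathbb E|m_{t+1}-m_t|^2\ge c\operatorname{tr}\Sigma_t$, with $c$ depending only on $W$.

Let $T_t$ be the number of evaluations before generation $t$. Then
$$\mathbb EH_n\le\mathbb E\sum_{t:\,T_t<n}\lambda u_t\big(|m_t-\theta|^2+\operatorname{tr}\Sigma_t\big)\le c\,\mathbb E\sum_{t:\,T_t<n}\big(\lambda u_t|m_t-\theta|^2+\lambda u_{t+1}|m_{t+1}-\theta|^2\big).$$
Now $\lambda u_t|m_t-\theta|^2=\sum_{T_t\le j<T_{t+1}}R_j^2$. Also, $T_t<n$ implies $T_{t+2}\le cn$, because $u_{t+1}/u_t\le B$. This proves (16). □

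## 4 Tightness of the lower bound

In this section $f(x)=\frac12|x-x^*|^2$ up to an unknown additive constant, and the noise is standard Gaussian. The strategies constructed are black-box isotropic Selective ESs with $\Gamma=1$. They do not know $x^*$, although we take $x^*=0$ in the analysis. They use two kinds of generation, and may also idle by spending one evaluation without moving.

**Probe$(u,\sigma)$.** Evaluate $u\ge d+3$ offspring $m+\sigma Z_i$ once each, with $Z_i$ standard Gaussian, and keep the parent.

After subtracting $\sigma^2|Z_i|^2/2$, the observed values follow a linear regression on $\sigma Z_i$ with slope $m-x^*$. The next control step can therefore compute an estimate $\hat x$ of $x^*$ by least squares with an intercept. By the usual Wishart calculation, its error is independent of the history before the probe, and
$$\sigma^2|\hat x-x^*|^2\sim\chi^2_d/\chi^2_{u-d},\qquad\sigma^2\,\mathbb E|\hat x-x^*|^2=\frac d{u-d-2}, \tag{17}$$
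where the two chi-square variables are independent.

**Duel$(u,\sigma)$.** Draw one offspring $x=m+\sigma Z$. Evaluate $x$ and $m$ each $u$ times, and keep the point with the smaller mean.

With $F=f(x)-f(m)$, the offspring is accepted with probability $\Phi(-F\sqrt{u/2})$, where $\Phi$ is the standard normal distribution function. This is at least $1/2$ if $F\le0$, and at most $1/2$ otherwise. Since $z\Phi(-z)\le0.4$ for $z\ge0$, for every $\sigma$ we have
$$\mathbb Ef(m')-f(m)\le u^{-1/2}-\tfrac12\mathbb EF^-. \tag{18}$$
If $R=|m|$ and $\sigma=sR$, then $F$ has the law of $R^2(sZ_1+s^2|Z|^2/2)$, where $Z_1$ is the first coordinate of $Z$.

### 4.1 Fast convergence: low dimension

**Theorem 3.** *Let $k>\max(0,d-2)$ and $0<a<1/k$. There is such a strategy for which, for every $x^*$, $SR_n=O(n^{-2a}+n^{ak-1})$. Along powers of two, $SR_n=O(n^{-2a})$.*

**Remark 5.** Take $a=1/(k+2)$ and let $k$ decrease to $\max(0,d-2)$. Every exponent below $2/3$ is then verified for $d=3$, and every exponent below $1$ for $d\le2$. So the barrier $1/2$ fails for $d\le3$ when step-sizes are unrestricted. For $d\ge3$, letting $a$ approach $1/(d-2)$ gives every exponent below $2/(d-2)$ along a subsequence.

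**Proof.** The strategy idles at first. For each sufficiently large power of two $U$, it spends evaluations $U+1,\dots,2U$ on the following epoch. Here $\varepsilon=U^{-a}$, and $s_0$ is a small constant.

1. Run Probe$(U/4,\sigma)$, with $\sigma=1$ if $a<1/2$ and $\sigma=1/\varepsilon$ otherwise.
2. Idle for an independent time, uniform in $\{1,\dots,U/4\}$.
3. While $|m-\hat x|>\varepsilon$, and at most $U/4$ times, run Duel$(1,s_0|m-\hat x|)$.
4. Idle until the end of the epoch.

Call a quantity negligible if it is $O(U^{-j})$ for every $j$. By (17), the event $|\hat x|>\varepsilon/2$ has negligible probability, and it is independent of the parent at the start of the epoch. By (18), each duel increases the expected squared distance by at most $2$. Hence $\mathbb ER_n^2\le R_0^2+n$, and this event contributes a negligible amount to $\mathbb ER_n^2$ during the epoch. We now assume $|\hat x|\le\varepsilon/2$.

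In every duel, $R\ge\varepsilon/2$ and $s=\sigma/R\in[2s_0/3,2s_0]$. Let $V(x)=\max(|x|,\varepsilon/4)^{-k}$. Then $V(m)=R^{-k}$ and $V(x)\ge\max(|x|,R/2)^{-k}$. For a unit vector $e$, Taylor's formula gives
$$\mathbb E\max(|e+sZ|,1/2)^{-k}=1+\tfrac12k(k+2-d)s^2+o(s^2).$$
As $k>d-2$, we can fix $s_0$ so that $\mathbb EV(m+\sigma Z)-V(m)\ge2c_1R^{-k}$ with $c_1>0$. Moves that increase $V$ are accepted with probability at least $1/2$, and moves that decrease it with probability at most $1/2$. Together with (18), this gives
$$\mathbb EV(m')-V(m)\ge c_1R^{-k},\qquad\mathbb E|m'|^2-R^2\le2-c_2R^2,$$
with $c_2>0$. Choose $A$ such that $Ac_1R^{-k}+c_2R^2/2\ge2+c_2/2$ for all $R>0$, and put
$$h(x)=A\big((\varepsilon/4)^{-k}-V(x)\big)+|x|^2.$$
Then $|x|^2\le h(x)\le c\varepsilon^{-k}+|x|^2$, and for some $c_3\in(0,1)$,
$$\mathbb Eh(m')-h(m)\le-\tfrac{c_2}2(1+R^2)\le-c_3\varepsilon^kh(m).$$

Let $Y_i$ be the parent after $i$ duels, ignoring the cap $U/4$. Let $T$ be the first $i$ with $|Y_i-\hat x|\le\varepsilon$, so that $|Y_T|\le3\varepsilon/2$. Conditionally on $Y_0$ and $\hat x$, the last display gives
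$$\mathbb E\sum_{i<T}|Y_i|^2\le c\,h(Y_0),\qquad\mathbb E\big[|Y_i|^2\mathbf 1_{i<T}\big]\le(1-c_3\varepsilon^k)^i\,h(Y_0). \tag{19}$$
We have $\varepsilon^kU=U^{1-ak}$ and $\mathbb Eh(Y_0)=O(U)$. So the second bound has negligible expectation for $i=U/4$, and $\mathbb ER_{2U}^2=O(\varepsilon^2)$. This proves the claim along powers of two. Applied to the preceding epoch, it also gives $\mathbb E|Y_0|^2=O(\varepsilon^2)$ and $\mathbb Eh(Y_0)=O(\varepsilon^{-k})$.

Finally, fix any time $n$ in the epoch. It remains to bound the contribution of the cases $\tilde x_n=Y_i$ with $1\le i<\min(T,U/4)$. For a given $i$, at most two values of the waiting time lead to exactly $i$ completed duels at time $n$. The waiting time is independent of $\hat x$ and of the sequence $(Y_i)$. By (19), the contribution is at most $(8/U)\,c\,\mathbb Eh(Y_0)=O(U^{ak-1})$. □

### 4.2 Slow convergence: the rate $d^{3/2}/\sqrt n$

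**Theorem 4.** *In every dimension there is such a strategy for which, for every $x^*$, $\limsup\sqrt n\,SR_n\le c\,d^{3/2}$, with $c$ absolute.*

**Proof.** Round $t$ consists of Probe$(u_t,1)$ followed by Duel$(u_t,|m-\hat x|/(9d))$. Here $u_t=\lceil(2d+4)\exp(\kappa t/d)\rceil$, and $\kappa\in(0,1)$ is an absolute constant fixed below.

If $|\hat x|\le R/2$, then $s=\sigma/R\in[1/(18d),1/(6d)]$. The event $\{-2\le Z_1\le-1,\ \sum_{j\ge2}Z_j^2\le2d\}$ has probability bounded below by an absolute constant. On this event $|Z|^2\le6d$, so $F\le-sR^2/2$. We can therefore choose $\kappa$ such that $\frac12\mathbb EF^-\ge(\kappa/d)R^2/2$.

If $|\hat x|>R/2$, then $R^2/2\le2|\hat x|^2$. Let $e_t$ be the expected regret at the start of round $t$. By (17) and (18),
$$e_{t+1}\le\Big(1-\frac\kappa d\Big)e_t+\frac{2\kappa}{u_t-d-2}+u_t^{-1/2}\le\exp(-\kappa/d)\,e_t+3u_t^{-1/2}.$$
Since $u_{t+1}/u_t\to\exp(\kappa/d)$, we get $\limsup\sqrt{u_t}\,e_t\le cd$. During round $t$ we have $SR_n=e_t$ and $n\le3\sum_{j\le t}u_j\le c\,d\,u_t$. The claim follows. □

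Theorems 1, 3 and 4 together give the table of Section 1.3.

## 5 Conclusions

For isotropic Selective ESs with bounded recombination index, the limit $-1/2$ on the slope needs no assumption on step-sizes when $d\ge4$. Large mutations, adaptive resampling, and even knowledge of the optimum in the control step cannot overcome it. For $d\ge7$ the optimal order is $d^{3/2}/\sqrt n$. For $d\le3$ the limit fails, because a step-size rule can let the parent wander and freeze it when it passes close to the optimum.

For the Simple ESs of [1] in dimension $d\ge2$, the limit holds on almost every translate of every smooth strongly convex function. It also holds almost surely under a pathwise form of the step-size assumption.

### Further work

We have not optimized the dependence on the recombination weights. A sharp dependence would quantify the transition towards slope $-1$ for growing populations and rescaled mutations. The cases $d=4$ in Theorem 1(a) and $d=6$ in Theorem 1(b) may involve logarithmic factors, which we have not determined. Strategies that keep several parents also remain open.
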